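# A parallel cutting-plane algorithm with almost linear oracle complexity for pseudomonotone quasiconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems over an intersection of convex sets in $\mathbb R^n$, for a Lipschitz pseudomonotone bifunction that is semistrictly quasiconvex in its second variable. When the intersection is bounded and has interior points, we give a randomized algorithm that finds a feasible $\varepsilon$-solution in $n^{1+o(1)}\log^2(1/\varepsilon)$ steps. A step uses one projection onto each component set, computed independently, and at most one star-subgradient. Neither paramonotonicity nor smoothness is required. The exponent of $n$ is optimal, already for convex minimization. If pseudomonotonicity is weakened to the existence of a Minty solution, the optimal exponent becomes two.

## 1 Introduction

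Let $C=C_1\cap\dots\cap C_m$ be an intersection of closed convex sets in $\mathbb R^n$, and let $f$ be a bifunction with $f(x,x)=0$ on $C$. The equilibrium problem is
$$\text{Find } x^*\in C:\quad f(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$
A point $x\in C$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. Ky Fan's existence theorem [7] needs only quasiconvexity of $f(x,\cdot)$, whereas most solution methods need convexity.

Yen and Muu [16, 17] treated the quasiconvex case by moving along star-subgradients. Their algorithm in [17] projects onto each $C_i$ separately. For a pseudomonotone and paramonotone bifunction, a subsequence converges to a solution, provided that the iterates are bounded. Iusem and Lara [11] studied proximal methods under strong quasiconvexity. In [18], $f(x,\cdot)$ is semistrictly quasiconvex, and monotonicity is replaced by the existence of a *Minty solution*, that is, a point $x^*\in C$ with $f(x,x^*)\le0$ for all $x\in C$. Each iteration there solves a nonconvex subproblem globally. These results leave open how many of the cheap steps of [17] are really needed, and whether (EP) is much harder than convex minimization.

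The closest complexity results concern variational inequalities. For monotone operators, a cutting-plane method produces an accuracy certificate, and the corresponding weighted average of the query points is an approximate solution (Nemirovski, Onn and Rothblum [13]). This is not available here: a star-subgradient has no canonical length, so the weights have no meaning. Under the Minty condition, Anagnostides, Farina, Sandholm and Zhang [1] gave a polynomial ellipsoid method for Lipschitz operators. Soleymani, Farina and Jaillet [15] treat set-valued operators by evaluating a resolvent at each step. Star-subgradients, however, are discontinuous in general, and no resolvent is given. Computing every cut by an inner cutting-plane loop leads to a bound quadratic in $n$.

We show that under pseudomonotonicity an almost linear number of steps suffices. If $f$ is $L$-Lipschitz, and $C$ lies in a ball of radius $R$ and contains one of radius $r$, the expected number of steps is
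$$O\Big(n\,e^{6\sqrt{\ln n}}\,\log^2\frac{nLR^2}{\varepsilon r}\Big).$$
To our knowledge, no bound subquadratic in $n$ and polylogarithmic in $1/\varepsilon$ was known for nonsmooth pseudomonotone problems, even with $f(x,\cdot)$ convex. Convergence proofs usually use pseudomonotonicity only to obtain a Minty solution. We show that no such proof can give a subquadratic bound.

The main tool, Proposition 3.3, replaces averaging. It says that if finitely many cuts leave no room for a small ball, then the convex hull of the points where they were computed contains an approximate solution. We therefore let the inner loop keep running when the outer iterate moves. If the iterate moves often during one inner loop, the loop has paid for many cuts. If it moves rarely, an approximate solution lies in a polytope of much smaller dimension, and the search continues there.

Section 2 contains preliminaries. Section 3 presents the algorithm and its analysis. Section 4 gives three examples on the sharpness of the result.

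## 2 Preliminaries on Quasiconvex Functions and Convex Bodies

We write $B(x,t)$ for the closed Euclidean ball, and $t_+=\max\{t,0\}$.

**Definition 2.1.** A function $\varphi$ on a convex set $Y$ is *quasiconvex* if
$$\varphi((1-\lambda)x+\lambda y)\le\max\{\varphi(x),\varphi(y)\}\qquad\forall x,y\in Y,\ \lambda\in(0,1).$$
It is *semistrictly quasiconvex* if, in addition, the inequality is strict whenever $\varphi(x)\ne\varphi(y)$.

Convex functions, affine fractional functions and finite maxima of such functions are semistrictly quasiconvex. The *star-subdifferential* of $\varphi$ at $x$ is
$$\partial^*\varphi(x)=\{g:\ \langle g,y-x\rangle<0\ \text{ for all } y\in Y\text{ with }\varphi(y)<\varphi(x)\}.$$
If $Y$ is open and $\varphi$ is continuous and quasiconvex, this set contains a nonzero vector, by separation.

**Lemma 2.2.** *Let $\varphi$ be semistrictly quasiconvex on $Y$, let $x$ not be a minimizer, and let $g\in\partial^*\varphi(x)$. If $y\in Y$ and $\langle g,y-x\rangle>0$, then $\varphi(y)>\varphi(x)$.*

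*Proof.* Suppose that $\varphi(y)\le\varphi(x)$, and take $y'$ with $\varphi(y')<\varphi(x)$. Every point $y''=(1-\lambda)y+\lambda y'$ with $0<\lambda<1$ satisfies $\varphi(y'')<\varphi(x)$, so $\langle g,y''-x\rangle<0$. Letting $\lambda\to0$ gives $\langle g,y-x\rangle\le0$. ∎

The volume and centroid of a nonempty compact convex set $K$ are taken in its affine hull. We put $w_K(g)=\max_{y,y'\in K}\langle g,y-y'\rangle$.

**Lemma 2.3.** *Let $K\subset\mathbb R^n$ be compact and convex with centroid $c$, and let $g\in\mathbb R^n$.*

*(i) The set $\{y\in K:\langle g,y-c\rangle\ge0\}$ has volume at least $\frac13\operatorname{vol}K$.*

*(ii) If $w_K(g)>0$, every set $\{y\in K:a\le\langle g,y\rangle\le a+t\}$ has volume at most $\frac{nt}{w_K(g)}\operatorname{vol}K$.*

*Proof.* Part (i) is Grünbaum's theorem [9], whose constant is $1/e>1/3$. For (ii), take a section of $K$ on which $\langle g,\cdot\rangle$ is constant. The set $K$ contains the two cones over this section with apexes at a maximizer and a minimizer of $\langle g,\cdot\rangle$. Hence, for $y$ uniform in $K$, the density of $\langle g,y\rangle$ is at most $\dim K/w_K(g)$. ∎

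We also use Ky Fan's theorem [7] in the following form. If $C$ is nonempty, compact and convex, $f$ is continuous on $C\times C$, $f(x,x)=0$, and each $f(x,\cdot)$ is quasiconvex, then (EP) has a solution.

## 3 A Parallel Algorithm and Its Complexity

**Assumptions**

- **(A1)** There is an open convex set $Y\supset C$ on which $f(x,\cdot)$ is continuous and semistrictly quasiconvex for every $x\in C$. On $C\times C$,
$$|f(x,y)-f(x',y')|\le L(\|x-x'\|+\|y-y'\|).$$
- **(A2)** $f$ is pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A3)** $B(y_0,r)\subset C\subset B(0,R)$ for some $y_0$ and $r>0$.

The numbers $L,r,R$ are known, but no feasible point need be known. Let $n\ge2$, $0<\varepsilon\le LR$ and $\kappa=LR^2/(\varepsilon r)$. Rescaling the space does not change $\kappa$, so we assume $R=1$ in this section.

The bifunction is accessed only through an oracle. Given $x\in C$, it returns $0$ if $x$ minimizes $f(x,\cdot)$ on $Y$, and a nonzero star-subgradient of $f(x,\cdot)$ at $x$ otherwise. The answer is an arbitrary Borel function of $x$.

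Fix positive weights $\omega_i$ with sum one and put $P_\omega=\sum_i\omega_iP_{C_i}$, as in [17]. The convex function
$$\Psi(z)=\tfrac12\sum_i\omega_i\operatorname{dist}(z,C_i)^2$$
has gradient $z-P_\omega(z)$, which vanishes exactly on $C$. Define a field $G$ on $\mathbb R^n$ as follows:

- for $z\notin C$, $G(z)$ is the unit vector in the direction of $z-P_\omega(z)$;
- for $z\in C$, $G(z)$ is the oracle's answer, normalized if it is nonzero.

One evaluation of $G$ costs one projection onto each $C_i$ and at most one oracle call. By Lemma 2.2 and the convexity of $\Psi$,
$$\langle G(z),y-z\rangle>0\ \Longrightarrow\ \begin{cases}f(z,y)>0&\text{if } z,y\in C,\\ \Psi(y)>\Psi(z)&\text{if } z\notin C.\end{cases} \tag{1}$$

**Lemma 3.1.** *Under (A1)–(A3) the following hold.*

*(G1) If $q\in\operatorname{conv}\{z_1,\dots,z_N\}$, then $\langle G(z_i),q-z_i\rangle\le0$ for some $i$.*

*(G2) The set $\mathcal M=\{p:\langle G(z),p-z\rangle\le0\ \ \forall z\in\mathbb R^n\}$ meets $B(0,1)$ and contains every zero of $G$.*

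*Proof.* Suppose that all the products in (G1) are positive. If some $z_i$ is outside $C$, choose one with the largest value of $\Psi$. Then (1) gives $\Psi(q)>\max_i\Psi(z_i)$, contrary to convexity. If all $z_i$ lie in $C$, then $f(z_i,q)>0$ by (1), and so $f(q,z_i)<0$ by (A2). Quasiconvexity gives $f(q,q)<0$, which is false.

By Ky Fan's theorem, (EP) has a solution. Every solution $p$ satisfies $\Psi(p)=0$ and $f(z,p)\le0$ for $z\in C$, so it belongs to $\mathcal M$ by (1). Every zero of $G$ is a solution. ∎

Property (G1) is known as proper quasimonotonicity [6]. Applied to two points and their midpoint, it gives
$$\langle G(z),z'-z\rangle>0\ \Longrightarrow\ \langle G(z'),z'-z\rangle\ge0. \tag{2}$$
The next notion is modelled on Goldstein's subdifferential [8].

**Definition 3.2.** A point $p$ is *$\rho$-stationary* if $\operatorname{conv}G(B(p,\rho))$ contains a vector of norm at most $\rho$.

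If $p$ is $\rho$-stationary and $\|p'-p\|\le t$, then $p'$ is $(\rho+t)$-stationary.

The algorithm runs two center-of-gravity methods at once, one on a set $K$ of points and one on a set $U$ of directions. Obtaining a cut from a displaced trial point is an idea of extragradient and combined relaxation methods [1, 12]. The new features are that $U$ survives changes of the iterate and that the dimension of $K$ drops from stage to stage.

---

**Algorithm 1.** Choose an integer $J\ge1$ and put
$$s_J=\min\Big\{\frac1{40\kappa},\,(10^6n)^{-5}\Big\},\qquad s_\ell=s_{\ell+1}^{12}\quad(1\le\ell<J),$$
$$\Lambda_\ell=\ln(1/s_\ell),\qquad Q_\ell=\lfloor100\,n^{1+1/J}\Lambda_\ell^2\rfloor,\qquad d_\ell=n^{1-(\ell-1)/J}.$$
In particular, $d_1=n$ and $d_{J+1}=1$.

**Initial step.** Set $X_1=B(0,1)$ and $\ell=1$.

**Stage $\ell$.** Set $s=s_\ell$ and $K=X_\ell$. The stage consists of rounds, and $K$ is not reset between them. A *round* starts with $U=B(0,1)$ and repeats the following step until it contains $\lceil3n\Lambda_\ell\rceil$ inner steps.

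> Let $x$ and $u$ be the centroids of $K$ and $U$. Draw $\xi$ uniformly from $B(0,1)$ and compute
> $$z=x-su+\tfrac12s^2\xi,\qquad g=G(z).$$
> If $g=0$, **stop** and return $z$.
>
> If $\langle g,u\rangle>s$ or $w_K(g)>12ns$, make an *outer step*:
> $$K\leftarrow\{y\in K:\langle g,y-z\rangle\le2s^3\}.$$
> Otherwise make an *inner step*:
> $$U\leftarrow\{v\in U:\langle g,v-u\rangle\ge0\}.$$

If the completed round contains at least $d_{\ell+1}$ outer steps, start another round. Otherwise the stage ends:

- if $\ell<J$, let $X_{\ell+1}$ be the convex hull of the points $x$ used in this round, and go to Stage $\ell+1$;
- if $\ell=J$, **stop** and return a point $z\in C$ queried in this round.

**Restart.** If $K$ becomes empty, or the stage has used $Q_\ell$ steps without ending, go back to the initial step.

---

Throughout the algorithm, $x\in B(0,1)$ and $\|z-x\|\le2s$. We begin the analysis with the geometric fact that justifies the passage to $X_{\ell+1}$. Its use of a fixed point was suggested by the topological proofs of Sion's minimax theorem [14].

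**Proposition 3.3.** *Let $0<\rho\le1$ and $\eta=\rho^3/500$. Let $z_1,\dots,z_N\in B(0,2)$ and $g_i=G(z_i)\ne0$. Suppose that*
$$\max_i\,\langle g_i,y-z_i\rangle>-\eta\qquad\forall y\in B(0,3). \tag{3}$$
*Then $Z=\operatorname{conv}\{z_1,\dots,z_N\}$ contains a $\rho$-stationary point.*

*Proof.* Suppose not. For each $x\in Z$, separation gives a unit vector $u_x$ such that $\langle G(z),u_x\rangle\ge\rho$ for all $z\in B(x,\rho)$. Cover $Z$ by finitely many open balls of radius $\rho/2$ centered in $Z$, and combine the corresponding vectors $u_x$ by a partition of unity. This gives a continuous map $u:Z\to B(0,1)$ with
$$\langle G(z),u(x)\rangle\ge\rho\qquad\forall x\in Z,\ z\in B(x,\rho/2). \tag{4}$$

Put $y(x)=x-\frac\rho8u(x)$. By (3), the numbers $(\eta+\langle g_i,y(x)-z_i\rangle)_+$ have a positive sum. Dividing by this sum gives continuous weights $\alpha_i(x)$. By Brouwer's theorem there is $x\in Z$ with
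$$x=\sum_i\alpha_i(x)z_i.$$
Fix this point and write $y=y(x)$, $\alpha_i=\alpha_i(x)$ and $I=\{i:\alpha_i>0\}$. Thus $\langle g_i,y-z_i\rangle>-\eta$ for $i\in I$.

Let $\sigma=\rho/20$. For $i\in I$ define
$$z_i'=(1-\sigma)y+\sigma z_i+\eta g_i,\qquad g_i'=G(z_i').$$
Since $\|y-z_i\|\le5$, we have $\|z_i'-x\|\le\rho/8+5\sigma+\eta\le\rho/2$. Hence (4) gives
$$\langle g_i',x-y\rangle\ge\rho^2/8. \tag{5}$$
Moreover,
$$\langle g_i,z_i'-z_i\rangle=(1-\sigma)\langle g_i,y-z_i\rangle+\eta>0.$$
By (2), $\langle g_i',z_i'-z_i\rangle\ge0$, and therefore $(1-\sigma)\langle g_i',y-z_i\rangle\ge-\eta$. As $\sigma\le1/2$,
$$\sigma\langle g_i',y-z_i\rangle\ge-\eta. \tag{6}$$

Now let $q=\sum_{i\in I}\alpha_iz_i'$ and $\bar g=\sum_{i\in I}\alpha_ig_i$. The fixed point equation gives $q=(1-\sigma)y+\sigma x+\eta\bar g$, so
$$q-z_i'=\sigma(x-y)+\sigma(y-z_i)+\eta(\bar g-g_i).$$
From (5) and (6),
$$\langle g_i',q-z_i'\rangle\ge\frac{\rho^3}{160}-3\eta>0\qquad\forall i\in I.$$
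This contradicts (G1). ∎

A stationary point need not belong to $\mathcal M$. The next lemma shows that it nearly satisfies every cut computed outside one thin slab. This is why the queries are randomly perturbed.

**Lemma 3.4.** *If $p\in B(0,1)$ is $\rho$-stationary, there is a slab $H$ of thickness $8n\rho$ such that*
$$\langle G(z),p-z\rangle\le\rho\qquad\forall z\in B(0,2)\setminus H.$$

*Proof.* By Carathéodory's theorem, there are at most $n+1$ points $z_i\in B(p,\rho)$ and convex weights $\lambda_i$ with $\|\sum_i\lambda_iG(z_i)\|\le\rho$. We may assume $\lambda_1\ge1/(n+1)$. If some $G(z_i)$ is zero, then $z_i\in\mathcal M$ and the inequality holds for all $z$. So assume that all $G(z_i)$ are unit vectors.

Let $z\in B(0,2)$ satisfy $\langle G(z),p-z\rangle>\rho$. Then $\langle G(z),z_i-z\rangle>0$ for every $i$, and (2) gives $\langle G(z_i),z_i-z\rangle\ge0$. On the other hand,
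$$\sum_i\lambda_i\langle G(z_i),z_i-z\rangle\le\rho+\rho\|p-z\|\le4\rho.$$
Hence $0\le\langle G(z_1),z_1-z\rangle\le4(n+1)\rho\le8n\rho$, which confines $z$ to a fixed slab. ∎

**Lemma 3.5.** *Consider a completed round of Stage $\ell$, and let $x_i,u_i,z_i,g_i$ be the data of its inner steps.*

*(i) There are convex weights $\lambda_i$ with $\|\sum_i\lambda_ig_i\|\le4s_\ell$.*

*(ii) If $\ell<J$ and the stage ends with this round, then $\dim X_{\ell+1}\le d_{\ell+1}$, and $X_{\ell+1}$ contains an $s_{\ell+1}^3$-stationary point.*

*Proof.* Write $s=s_\ell$.

(i) By Lemma 2.3(i), at the end of the round
$$\frac{\operatorname{vol}U}{\operatorname{vol}B(0,1)}\le(2/3)^{3n\Lambda_\ell}<s^n.$$
If the assertion fails, some unit vector $e$ satisfies $\langle g_i,e\rangle>4s$ for all $i$. Every $v\in B(e/2,s)$ then satisfies $\langle g_i,v\rangle>s\ge\langle g_i,u_i\rangle$. So $U$ contains this ball, a contradiction.

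(ii) The point $x$ changes only at outer steps, and the round has fewer than $d_{\ell+1}$ of them. This proves the bound on the dimension.

Let $\bar x$ be the last point $x$ of the round. The sets $K$ decrease, so the width test gives $|\langle g_i,\bar x-x_i\rangle|\le12ns$ for all $i$. For $y\in B(0,3)$,
$$\begin{aligned}\sum_i\lambda_i\langle g_i,y-z_i\rangle&=\Big\langle\sum_i\lambda_ig_i,\,y-\bar x\Big\rangle+\sum_i\lambda_i\langle g_i,\bar x-x_i\rangle+\sum_i\lambda_i\langle g_i,x_i-z_i\rangle\\&\ge-16s-12ns-2s\ \ge\ -30ns.\end{aligned}$$
Take $\rho=s^{1/4}/2$. Since $s^{1/4}<1/(120000n)$, we have $30ns<\rho^3/500$. By Proposition 3.3, $\operatorname{conv}\{z_i\}$ contains a $\rho$-stationary point. That point is within $2s$ of $X_{\ell+1}$, and $\rho+2s\le s^{1/4}=s_{\ell+1}^3$. ∎

**Lemma 3.6.** *Suppose that $\dim X_\ell\le d_\ell$ and that some $p\in X_\ell$ satisfies*
$$\langle G(z),p-z\rangle\le s_\ell^3 \tag{7}$$
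*at every query $z$ of Stage $\ell$. Then this stage does not cause a restart.*

*Proof.* Write $s=s_\ell$ and $\Lambda=\Lambda_\ell$, and note that $\Lambda>69$. The set
$$K_*=p+\tfrac12s^3(X_\ell-p)$$
lies in $X_\ell\cap B(p,s^3)$. By (7), no point of $K_*$ is ever removed. So $K$ stays nonempty, keeps the affine hull of $X_\ell$, and satisfies
$$\operatorname{vol}K\ge s^{4d_\ell}\operatorname{vol}X_\ell.$$

We claim that each outer step removes at least one sixth of the volume of $K$.

**Case 1:** $\langle g,u\rangle>s$. Then $\langle g,x-z\rangle>s^2/2>2s^3$. All $y$ with $\langle g,y-x\rangle\ge0$ are removed, and Lemma 2.3(i) applies.

**Case 2:** $w_K(g)>12ns$. If $\langle g,y-x\rangle\ge2s$, then $\langle g,y-z\rangle\ge s-s^2/2>2s^3$, so $y$ is removed. By Lemma 2.3, these points make up a fraction at least $\frac13-\frac{2ns}{12ns}=\frac16$ of $K$.

The number of outer steps is therefore at most $4d_\ell\Lambda/\ln(6/5)\le22d_\ell\Lambda$. Each completed round that does not end the stage uses at least $d_{\ell+1}$ of them. Since $d_\ell/d_{\ell+1}=n^{1/J}$, at most $1+22n^{1/J}\Lambda\le23n^{1/J}\Lambda$ rounds are started. Each has at most $4n\Lambda$ inner steps. The total number of steps is at most
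$$92n^{1+1/J}\Lambda^2+22n\Lambda<Q_\ell.\qquad∎$$

We can now prove the main result. An *attempt* is the part of a run from an initial step to the next restart or stop.

**Theorem 3.7.** *Under (A1)–(A3) the following hold.*

*(i) Whenever Algorithm 1 stops, its output is well defined and is an $\varepsilon$-solution of (EP).*

*(ii) Each attempt takes at most $144^J\,n^{1+1/J}\Lambda_J^2$ steps, and ends in a stop with probability at least $1/2$.*

*In particular, for $J=\lceil\sqrt{\ln n}\rceil$ the algorithm stops almost surely, and the expected number of steps is*
$$O\big(n\,e^{6\sqrt{\ln n}}\log^2(n\kappa)\big).$$

*Proof.* (i) A zero of $G$ is an exact solution, so suppose that Stage $J$ ends. Its last round has no outer step, because $d_{J+1}=1$. Put $\delta=4s_J\le\varepsilon r/(10L)$. All queries $z_i$ of this round lie within $\delta$ of a single point $x\in B(0,1)$. With the weights of Lemma 3.5(i),
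$$\sum_i\lambda_i\langle g_i,z_i-y\rangle\le\delta+\delta\|x-y\|\le3\delta\qquad\forall y\in C. \tag{8}$$

If $z_i\notin C$, then (1) gives $\langle g_i,y-z_i\rangle\le0$ for all $y\in C$. Taking $y=y_0+rg_i$ shows that $\langle g_i,z_i-y_0\rangle\ge r>3\delta$. By (8), at least one $z_i$ lies in $C$.

Let $z_k\in C$, and suppose that $f(z_k,\bar y)<-\varepsilon$ for some $\bar y\in C$. Put $t=4\delta/r\le1$ and $y=(1-t)\bar y+ty_0$. The ball
$$B(y,4\delta)=(1-t)\bar y+tB(y_0,r)$$
lies in $C$, and its points are within $2t$ of $\bar y$. For $y'$ in this ball and $z_i\in C$,
$$f(z_i,y')<-\varepsilon+L(2\delta+2t)\le-\varepsilon+10L\delta/r\le0.$$
By (1), $\langle g_i,y'-z_i\rangle\le0$ for every $i$, whether or not $z_i$ is feasible. The choice $y'=y+4\delta g_i$ gives $\langle g_i,z_i-y\rangle\ge4\delta$ for all $i$. This contradicts (8).

(ii) Since $\Lambda_\ell=12^{J-\ell}\Lambda_J$, an attempt takes at most $\sum_\ell Q_\ell\le144^Jn^{1+1/J}\Lambda_J^2$ steps.

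In Stage 1, any $p\in\mathcal M\cap B(0,1)$ satisfies (7), so there is no restart.

Let $\ell\ge2$, write $s=s_\ell$, and condition on the history up to the start of Stage $\ell$. By Lemma 3.5(ii), $\dim X_\ell\le d_\ell$ and $X_\ell$ contains an $s^3$-stationary point $p$. Fix $p$ and its slab $H$ from Lemma 3.4, which has thickness $8ns^3$. Given the past, each query is uniform in a ball of diameter $s^2$. By Lemma 2.3(ii), it falls in $H$ with probability at most $8n^2s$. If no query falls in $H$, then (7) holds and Lemma 3.6 applies. The probability of a restart in this stage is thus at most
$$8n^2sQ_\ell\le800\,(n^4s^{4/5})\,(s^{1/10}\Lambda_\ell^2)\,s^{1/10}\le s^{1/10}.$$
Here we used $n^4s^{4/5}\le10^{-24}$ and $s^{1/10}\ln^2(1/s)\le55$. Summing over the stages gives
$$\sum_\ell s_\ell^{1/10}\le\sum_{i\ge0}10^{-3\cdot12^i}<\tfrac12.$$

The expected number of attempts is therefore at most two. Finally, $\Lambda_J=O(\log(n\kappa))$, and $144^Jn^{1/J}\le144\,e^{6\sqrt{\ln n}}$ for $J=\lceil\sqrt{\ln n}\rceil$. ∎

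**Remarks.**

1. For $J=1$, the proof uses (A2) only to obtain a point of $\mathcal M$ in $B(0,1)$. By (1), a Minty solution is such a point. So $O(n^2\log^2(n\kappa))$ steps suffice when (A2) is replaced by the Minty assumption of [18].

2. Part (ii) uses only (G1) and (G2). For any Borel field of unit or zero vectors with these two properties, the algorithm with $s_J\le\delta/4$ finds a $\delta$-stationary point. This takes $n^{1+o(1)}\log^2(2/\delta)$ expected evaluations and needs no continuity.

3. The theorem counts star-subgradients and projections, not arithmetic operations. Centroids enter only through Lemma 2.3(i), so the approximate centroids computed by random walks in [3] can replace them. The constants have not been optimized.

## 4 Examples on the Sharpness of the Result

In this section $C=[-1,1]^n$, so that $r=1$ and $R=\sqrt n$.

**Example 4.1 (the exponent of $n$ is optimal).** Let $f(x,y)=\varphi(y)-\varphi(x)$, with $\varphi$ convex and $1$-Lipschitz. Assumptions (A1)–(A3) hold, and the $\varepsilon$-solutions are the $\varepsilon$-minimizers of $\varphi$. Finding one requires $\Omega(n\log(1/\varepsilon))$ calls to a local oracle, even for randomized algorithms [4].

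**Example 4.2 (semistrictness cannot be dropped).** Let $T:C\to C$ be Lipschitz, and put
$$f(x,y)=\min\{0,\langle x-T(x),y-x\rangle\}.$$
This bifunction is Lipschitz on $C\times C$ and quasiconvex in $y$. It is pseudomonotone because $f\le0$. The vector $x-T(x)$ is a valid oracle answer. Taking $y=T(x)$ shows that every $\varepsilon$-solution satisfies $\|x-T(x)\|^2\le\varepsilon$. Thus the problem includes approximate Brouwer fixed points, which need exponentially many queries in $n$, for deterministic [10] and randomized [2] algorithms.

The last example shows that a Minty solution is not enough. It combines the sign-guessing argument of [4] with a chain of coordinates in the spirit of [5].

**Example 4.3 (a Minty solution does not suffice).** Let $n=3k$, $M=10k^3$ and $\varepsilon=(10M)^{-2}$. Write $x=(a,w)$ and $y=(b,v)$, where $w=(w^0,w^1)$, $v=(v^0,v^1)$, and all blocks lie in $\mathbb R^k$. Superscripts of $v$ and $w$ are read modulo 2.

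Choose independently and uniformly $\tau_j\in\{1/M,2/M,\dots,1\}$ and $\theta_{ji}\in\{-1,1\}$, for $1\le i,j\le k$. Put $t_0=0$ and $t_j=10M|a_j-\tau_j|$, and define
$$F_j(a)=(2-t_{j-1})_+(a_j-\tau_j),\qquad D_j(a)=\max\Big\{0,\ t_{j-1}-2,\ \max_{l>j}(5-t_l)\Big\},$$
$$\varphi_a(v)=\max_{j,i}\{\theta_{ji}v_i^j-2D_j(a)\},$$
$$f(x,y)=\max\{\varphi_a(v),\langle F(a),b-a\rangle\}-\varphi_a(w)_+.$$
Then $f(x,x)=0$, the function $f(x,\cdot)$ is convex, and $(\tau,0)$ is a Minty solution. The Lipschitz constant on $C\times C$ is polynomial in $n$, and hence so is $\kappa$.

For $a\ne\tau$, the oracle returns the following nonzero subgradient of $f(x,\cdot)$ at $x$. If $\varphi_a(w)\ge0$, it returns the gradient of the lexicographically first maximal term of $\varphi_a$ at $w$. Otherwise it returns $(F(a),0)$. For $a=\tau$ it gives any valid answer.

**Proposition 4.4.** *A randomized algorithm that makes $Q\le n^2/180$ oracle calls at points of $C$ finds an $\varepsilon$-solution of Example 4.3 with probability at most $1/5$.*

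*Proof.* We first show that a point $x$ with $t_k>1$ is not an $\varepsilon$-solution. If $j$ is the first index with $t_j>1$, then
$$\langle F(a),\tau-a\rangle\le-(a_j-\tau_j)^2<-\varepsilon.$$
Call an index $j$ *active* if $D_j(a)<1$. If $j$ and $j'\ge j+2$ were both active, we would have $4<t_{j'-1}<3$. So active indices have different parities, and there is $v\in[-1,1]^{2k}$ with $v_i^j=-\theta_{ji}$ for all active $j$ and all $i$. Then $\varphi_a(v)\le-1$, and $f(x,(\tau,v))<-\varepsilon$.

We now simulate the oracle while revealing the random data gradually. In phase $j$, the numbers $\tau_l$ and signs $\theta_{li}$ with $l<j$ are known, and the numbers $\tau_l$ with $l\ge j$ are hidden. Call a point *lucky* if $t_l<5$ for some hidden $\tau_l$.

Given a query in phase $j$, inspect the signs $\theta_{ji}$ in decreasing order of $|w_i^j|$, breaking ties by index. Stop when $\theta_{ji}w_i^j\ge0$ or when all have been inspected. This determines $\max_i\theta_{ji}w_i^j$ and its first maximizer. If all $k$ signs of row $j$ are now known, reveal $\tau_j$ and pass to phase $j+1$.

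If the query was not lucky, the revealed data determine the oracle's answer. Indeed, for $l>j$ we have $F_l(a)=0$, and the terms of $\varphi_a(w)$ in row $l$ are negative. The numbers $D_l(a)$ for $l\le j$ and $F_l(a)$ for $l<j$ are known. Only $F_j(a)$ can be missing, and then the inspection has found a nonnegative product. In that case, either $t_{j-1}\ge2$ and $F_j(a)=0$, or $D_j(a)=0$ and $\varphi_a(w)\ge0$, so that $F(a)$ is not needed.

Let the simulator answer every query as if it were not lucky. Its history is then independent of the hidden $\tau_l$, and agrees with the true history until the first lucky query. For a given $a_l$, at most one value of $\tau_l$ gives $t_l<5$. So the probability that a query or the output is lucky is at most $(Q+1)k/M\le1/10$.

Each newly revealed sign ends the inspection with conditional probability at least $1/2$. The expected number of revealed signs is therefore at most $2Q\le k^2/10$. By Markov's inequality, all $k^2$ signs are revealed with probability at most $1/10$.

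Outside these two events, $\tau_k$ is still hidden and the output has $t_k\ge5$. It is then not an $\varepsilon$-solution. ∎

## 5 Conclusion

Lipschitz pseudomonotone equilibrium problems with semistrictly quasiconvex bifunctions can be solved by star-subgradients and independent projections with almost the same dependence on the dimension as convex minimization. When $\kappa$ is a sufficiently large fixed power of $n$, the oracle complexity is $n^{1+o(1)}$ under pseudomonotonicity and $n^{2+o(1)}$ under the Minty condition alone. We do not know whether the factor $e^{6\sqrt{\ln n}}$, the second logarithm, or the randomization can be removed.
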